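\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\setA{\mathscr{A}}
\newcommand\la{\mathsf{a}}
\newcommand\lb{\mathsf{b}}
\DeclareMathOperator{\rec}{rec}

\begin{document}

\title[Prescribed factor multiplicities]{On spectrum maximizing products with prescribed factor multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kozyakin found a pair of matrices $\{A,B\}$ for which both $BAA$ and $BBA$ are spectrum maximizing. We determine how far this phenomenon extends when the dimension may exceed two. For every nonempty set $K\subseteq\{1,\ldots,n-1\}$ we construct a pair of rational matrices of dimension $O(\sqrt{\log n/\log\log n})$ with the following property: all its primitive spectrum maximizing products have length $n$, and up to cyclic permutations there is exactly one with $k$ factors $B$ for each $k\in K$, and no other. For almost all $K$ this order of the dimension cannot be lowered. When the length is not prescribed, the sets of frequencies of $B$ in the spectrum maximizing products that contain both factors are exactly the recursively enumerable subsets of $\mathbb{Q}\cap(0,1)$, and all of them occur in one fixed dimension.
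\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Let $\setA=\{A,B\}$ be a pair of real $d{\times}d$ matrices. For a word $w$ in the letters $\la,\lb$, denote by $M_w$ the product obtained by substituting $A$ for $\la$ and $B$ for $\lb$. We write $|w|$ for the length of $w$, and $|w|_{\la}$, $|w|_{\lb}$ for the multiplicities of the two letters. By the theorem of Berger and Wang~\cite{BW}, the joint spectral radius of Rota and Strang~\cite{RS} equals
\[
 \rho(\setA)=\sup_{|w|\ge1}\rho(M_w)^{1/|w|},
\]
where $\rho(M)$ is the spectral radius of the matrix $M$.

\begin{definition}
A nonempty word $w$, or the product $M_w$, is \emph{spectrum maximizing} if $\rho(M_w)=\rho(\setA)^{|w|}$. A word is \emph{primitive} if it is not a power of a shorter word.
\end{definition}

Cyclic permutations, powers and roots of a spectrum maximizing word are again spectrum maximizing. We therefore count only primitive words, and only up to cyclic permutations.

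Contrary to the finiteness conjecture of~\cite{LW}, a spectrum maximizing product need not exist~\cite{BM}. It need not be unique either. Bochi and Laskawiec~\cite{BL} found an open set of pairs of $2{\times}2$ matrices with two such products, which are mirror images of each other and so have equal factor multiplicities. Kozyakin~\cite{Koz} showed that the multiplicities can also differ. He observed that if a similarity interchanges $A$ and $B$, then spectrum maximizing products of odd length come in pairs, and he constructed $2{\times}2$ matrices for which $BAA$ and $BBA$ are spectrum maximizing.

This leads to the question studied here: \emph{which sets of multiplicities can occur, and in what dimension?} The closest results known to us concern one product at a time. In dimension two, Laskawiec~\cite{Las} described the spectrum maximizing products in several large regions, and Vladimirov~\cite{Vla} found a word that is never the only maximizer up to isospectrality. It is folklore that any primitive word is the only maximizer for some pair of sufficiently large dimension~\cite[Note~1.6]{Las}.

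Direct sums of such examples give any set of multiplicities at a given length $n$, but in a dimension at least proportional to the size of the set. We show that the true order of the required dimension is $\sqrt{\log n/\log\log n}$. We also describe all the sets that can be formed by the frequencies $|w|_{\lb}/|w|$ of spectrum maximizing words containing both letters.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:example} gives an explicit pair of $8{\times}8$ matrices whose primitive spectrum maximizing products are exactly $B^kA^{n-k}$, $0<k<n$. The general proofs are in Section~\ref{sec:proofs}.

\section{Main result}\label{sec:main}

Following~\cite{Koz}, we call a pair \emph{$\tau$-permutable} if there is a nonsingular matrix $S$ with $S^{-1}AS=B$ and $S^{-1}BS=A$. Intervals of multiplicities are understood as sets of integers, and logarithms are to base $2$.

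\begin{definition}
Let $K_n(\setA)$ be the set of all $k\in[1,n-1]$ for which some word $w$ with $|w|=n$ and $|w|_{\lb}=k$ is spectrum maximizing. The pair $\setA$ \emph{realizes} $(n,K)$ if all its primitive spectrum maximizing words have length $n$, and the map $w\mapsto|w|_{\lb}$ is a bijection from these words, taken up to cyclic permutations, onto $K$.
\end{definition}

If $\setA$ realizes $(n,K)$, then $K_n(\setA)=K$. For a $\tau$-permutable pair the set $K=K_n(\setA)$ is \emph{symmetric}, i.e., $K=n-K$. In Kozyakin's example $K_3(\setA)=\{1,2\}$.

It turns out that only very unbalanced multiplicities force the dimension to grow. To express this, we fix integers $n$ and $m$ with $1\le m\le n/2$, consider sets $K\subseteq[m,n-m]$, and put
\[
 L=\log\frac nm\ge1.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every nonempty set $K\subseteq[m,n-m]$, some pair of rational matrices of dimension
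\[
 d\le C\sqrt{\frac{L}{\log(2+L)}}
\]
realizes $(n,K)$. If $K$ is symmetric, the pair can be chosen $\tau$-permutable.
\end{theorem}

The matching lower bound holds even if we require only $K_n(\setA)=K$. Thus it allows many products with the same multiplicities, as well as spectrum maximizing products of other lengths.

\begin{theorem}\label{thm:lower}
There is an absolute constant $L_0$ such that the following holds whenever $L\ge L_0$. For all but a fraction $L\,2^{-L^2}$ of the sets $K\subseteq[m,n-m]$, every pair of real $d{\times}d$ matrices with $K_n(\setA)=K$ satisfies
\[
 d\ge\frac13\sqrt{\frac{L}{\log L}}.
\]
The same is true for all but this fraction of the symmetric sets $K\subseteq[m,n-m]$.
\end{theorem}

Taking first $m=1$ and then $m=\lceil\delta n\rceil$, we obtain the following consequence.

\begin{corollary}
As $n\to\infty$, the least dimension that suffices to realize $(n,K)$ for every nonempty $K\subseteq[1,n-1]$ is
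\[
 \Theta\left(\sqrt{\frac{\log n}{\log\log n}}\right).
\]
The same holds for symmetric sets and $\tau$-permutable pairs. On the other hand, for each $\delta>0$ a dimension depending only on $\delta$ suffices for all $n$ and all nonempty $K\subseteq[\delta n,(1-\delta)n]$.
\end{corollary}

We now let the length vary, and consider the set of frequencies
\[
 F(\setA)=\left\{\frac{|w|_{\lb}}{|w|}:\ w\text{ is spectrum maximizing and contains both letters}\right\}.
\]
Recall that a set is \emph{recursively enumerable} if some algorithm lists its elements.

\begin{theorem}\label{thm:freq}
For every pair of real matrices, the set $F(\setA)$ is recursively enumerable.

Conversely, there is an absolute constant $d_0$ such that every recursively enumerable set $F\subseteq\mathbb{Q}\cap(0,1)$ equals $F(\setA)$ for a pair of rational $d_0{\times}d_0$ matrices. The primitive spectrum maximizing products of this pair are $A$, $B$ and, up to cyclic permutations, exactly one product of each frequency in $F$. If $F=1-F$, the pair can be chosen $\tau$-permutable.
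\end{theorem}

\section{Basic example}\label{sec:example}

To have finitely many spectrum maximizing products, it is not enough to make several products equally good. Their concatenations must also be strictly worse. The following example shows how a few coordinates of memory achieve this.

Fix $n\ge2$, let $c=e/n$, and put
\begin{equation}\label{eq:J}
 J=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad
 u_k=\begin{pmatrix}1\\k\end{pmatrix},\qquad\text{so that}\quad Ju_k=u_{k+1}.
\end{equation}
On the space $E=\mathbb{R}^2\otimes\mathbb{R}^2$ define linear maps $R$ and $T$ by
\[
 R=J\otimes J,\qquad T(u\otimes v)=c\,u^{(2)}\,v\otimes u_0,
\]
where $u^{(2)}$ is the second coordinate of $u$. On $E\oplus E=\mathbb{R}^8$ set
\begin{equation}\label{eq:AB}
 A(x,y)=\bigl(R(x+Ty),\,0\bigr),\qquad B(x,y)=\bigl(0,\,R(y+Tx)\bigr).
\end{equation}
These matrices are nonnegative, and the map $(x,y)\mapsto(y,x)$ interchanges them.

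\begin{theorem}\label{thm:example}
The pair~\eqref{eq:AB} has joint spectral radius $e^{2/n}$. Up to cyclic permutations, its primitive spectrum maximizing products are exactly $B^kA^{n-k}$ with $k=1,\ldots,n-1$.
\end{theorem}

\begin{proof}
We have $\rho(A)=\rho(B)=1<e^{2/n}$. Any product containing both factors is, up to a cyclic permutation, of the form
\[
 M_w=B^{k_{2s}}A^{k_{2s-1}}\cdots B^{k_2}A^{k_1},\qquad k_i\ge1.
\]
It maps $\mathbb{R}^8$ into $0\oplus E$ and acts there as $N(k_{2s})\cdots N(k_1)$, where $N(k)=R^kT$. The image of $N(k')N(k)$ is spanned by $u_{k+k'}\otimes u_{k'}$, so $M_w$ has at most one nonzero eigenvalue. With indices taken modulo $2s$,
\[
 N(k_i)\bigl(u_{k_{i-2}+k_{i-1}}\otimes u_{k_{i-1}}\bigr)
 =c\,(k_{i-2}+k_{i-1})\,u_{k_{i-1}+k_i}\otimes u_{k_i}.
\]
Since $et\le e^t$, with equality only at $t=1$, we obtain
\[
 \rho(M_w)=\prod_{i=1}^{2s}\frac{e\,(k_i+k_{i+1})}{n}
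 \le\prod_{i=1}^{2s}e^{(k_i+k_{i+1})/n}=e^{2|w|/n}.
\]
Equality holds if and only if $k_i+k_{i+1}=n$ for all $i$, that is, if and only if $M_w$ is a power of some $B^kA^{n-k}$.
\end{proof}

For $n=3$ these are the products $BAA$ and $BBA$ of~\cite{Koz}. The use of a Jordan block to single out one preferred length is familiar from examples with a spectrum maximizing product $A^nB$; see~\cite[Example~5]{Dai} and~\cite[Thm.~6.10]{Las}.

\section{Proofs and auxiliary relations}\label{sec:proofs}

\subsection{Functions computed by matrices}

We say that a function $f$, defined on a set of words, has \emph{size} at most $r$ if
\[
 f(x)=\alpha\,\mu(x)\,\beta.
\]
Here $\alpha$ is a rational row, $\beta$ is a rational column, and $\mu(x)$ is the product of two fixed rational $r{\times}r$ matrices $\mu(\la),\mu(\lb)$ in the order given by $x$. These are the rational series of automata theory~\cite{BR}.

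Two pieces of notation will be used throughout. For $k\ge0$, the word $[k]=\la^{k+1}\lb$ is called a \emph{field} with value $k$. The \emph{code} $\nu(x)$ of a word is $0$ for the empty word, and
\[
 \nu(x\la)=\frac{\nu(x)+1}{3},\qquad \nu(x\lb)=\frac{\nu(x)+2}{3}.
\]
The ternary digits of $\nu(x)$ spell $x$ backwards. Hence $\nu$ is injective, and $0<\nu(x)<1$ for nonempty $x$.

We need three standard rules.

\smallskip
(S1) Sizes add under linear combinations and multiply under pointwise products. This follows by taking direct sums and Kronecker products.

\smallskip
(S2) Suppose that a finite automaton with $s$ states accepts each word of a set $X$ along exactly one path. Mark some of its transitions, and let $x'$ consist of the letters of $x\in X$ that are read along marked transitions. Then $|x'|$, $2^{|x'|}$ and $\nu(x')$, as functions of $x\in X$, have size at most $2s$.

Indeed, attach to each state two coordinates, holding $1$ and the current value. A marked transition updates the value by an affine map, and an unmarked one keeps it.

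\smallskip
(S3) Let $\theta(p,q)$ be any rational-valued function vanishing outside $0\le p,q<P$. On words beginning with two fields $[p][q]$, the function $\theta(p,q)$ has size at most $2P+3$.

Indeed, take basis rows $\xi_0,\ldots,\xi_P,\eta_0,\ldots,\eta_P,\omega$. Let the letters act by
\begin{align*}
 \la:&\quad \xi_i\mapsto\xi_{i+1},\quad \eta_{i+1}\mapsto\eta_i,\quad \omega\mapsto\omega,\\
 \lb:&\quad \xi_{i+1}\mapsto\sum_{0\le q<P}\theta(i,q)\,\eta_{q+1},\quad \eta_0\mapsto\omega,\quad \omega\mapsto\omega
\end{align*}
for $0\le i<P$, and let all other images be zero. Start from $\xi_0$ and read off the coefficient of $\omega$.

\smallskip
We also need a function with a single peak. For $n\ge1$ put
\[
 h_n(t)=\frac tn\,\lambda_n^{\,t-n},\qquad \lambda_n=\frac{2n-1}{2n+1}.
\]
We have $h_n(t+1)/h_n(t)=\lambda_n(t+1)/t$ and $\frac{n-1}{n}<\lambda_n<\frac{n}{n+1}$. So for integers $t\ge1$,
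\begin{equation}\label{eq:peak}
 0<h_n(t)\le1,\qquad h_n(t)=1\iff t=n.
\end{equation}
Moreover, $h_n(t)=\alpha_n\mu_n^t\beta_n$ with $\mu_n=\lambda_nJ$, where $J$ is the matrix in~\eqref{eq:J} and $\alpha_n,\beta_n$ are rational. Note that $\rho(\mu_n)<1$.

\begin{lemma}\label{lem:single}
For all $k,l\ge1$ there is a pair of rational $4{\times}4$ matrices with joint spectral radius $1$ whose only primitive spectrum maximizing word is $\la^k\lb^l$. For $k=l$ it is $\tau$-permutable.
\end{lemma}

\begin{proof}
On $\mathbb{R}^2\oplus\mathbb{R}^2$ put
\[
 A(x,y)=\bigl(\mu_k(x+\beta_k\alpha_ly),\,0\bigr),\qquad
 B(x,y)=\bigl(0,\,\mu_l(y+\beta_l\alpha_kx)\bigr).
\]
Then $\rho(A),\rho(B)<1$, and the spectral radius of $A^{k_1}B^{l_1}\cdots A^{k_s}B^{l_s}$ with positive exponents is $\prod_ih_k(k_i)h_l(l_i)$. It remains to apply~\eqref{eq:peak}.
\end{proof}

\subsection{From a function to a pair of matrices}

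Let $X$ be a set of nonempty words, none of which is a proper prefix of another. Suppose that $X$ is recognized by a deterministic finite automaton with $s$ states. We allow undefined transitions and assume that no transition leaves an accepting state.

\begin{lemma}\label{lem:compile}
Let $f(x)=\alpha\mu(x)\beta$ be a representation of size $r$ such that $-1<f\le1$ on $X$ and $\rho(\mu(w))\le1$ for all words $w$. Then there is a pair of rational matrices of dimension at most $15rs$ such that $\rho(M_w)\le1$ for all nonempty $w$. Equality holds if and only if at least one of the following is true:
\begin{enumerate}
\item[(a)] a power of $w$ is a cyclic permutation of a power of some $x\in X$ with $f(x)=1$;
\item[(b)] a power of $w$ labels a cycle of the automaton, and $\rho(\mu(w))=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the columns
\[
 \varphi(x)=\bigl(1,\ \nu(x),\ \nu(x)^2\bigr)^{\mathtt t},\qquad
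 \psi(x)=\bigl(1-\nu(x)^2,\ 2\nu(x),\ -1\bigr)^{\mathtt t},
\]
and the $3{\times}3$ matrix $G(x)=f(x)\varphi(x)\psi(x)^{\mathtt t}$. Since $\psi(x)^{\mathtt t}\varphi(y)=1-(\nu(x)-\nu(y))^2$, for $x_1,\ldots,x_j\in X$ and $x_{j+1}=x_1$ we have
\begin{equation}\label{eq:G}
 \rho\bigl(G(x_1)\cdots G(x_j)\bigr)=\prod_{i=1}^j|f(x_i)|\,\Bigl(1-\bigl(\nu(x_i)-\nu(x_{i+1})\bigr)^2\Bigr).
\end{equation}
This is at most $1$, with equality exactly when $x_1=\cdots=x_j$ and $f(x_1)=1$.

The row $(1,\nu,\ldots,\nu^4)$ is updated letter by letter by two upper triangular $5{\times}5$ matrices with diagonal $1,3^{-1},\ldots,3^{-4}$. Denote their products by $\mu_\nu(x)$. Each entry of $G(x)$ is a fixed linear functional of the row $(\alpha\otimes(1,0,0,0,0))\,(\mu(x)\otimes\mu_\nu(x))$. Taking one copy of this representation for each row of $G$, we get
\[
 G(x)=\Lambda\,\tilde\mu(x)\,\Gamma,\qquad \tilde\mu=I_3\otimes\mu\otimes\mu_\nu,
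\]
with constant rational matrices $\Lambda$ and $\Gamma$. The matrices $\tilde\mu(w)$ have dimension $15r$, and $\rho(\tilde\mu(w))=\rho(\mu(w))$.

Redirect every transition that enters an accepting state to the initial state, and call it a \emph{cut}. For a letter $\sigma$, let $M_\sigma$ be the following block matrix, indexed by the nonaccepting states. If $\sigma$ leads from $q$ to $q'$, its block $(q,q')$ equals $\tilde\mu(\sigma)\Gamma\Lambda$ when this transition is a cut, and $\tilde\mu(\sigma)$ otherwise. All other blocks are zero. Put $A=M_{\la}$ and $B=M_{\lb}$.

Each block row of $M_w$ contains at most one nonzero block. Therefore $\rho(M_w)$ is the maximum of $\rho(\Pi)^{1/i}$ over closed paths labelled by powers $w^i$, where $\Pi$ is the product of the blocks along the path. It is zero if there is no such path.

If the path has no cut, it is a cycle of the original automaton, and $\rho(\Pi)^{1/i}=\rho(\mu(w))$. This gives case~(b).

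If the path has a cut, start it just after that cut. Its label is then $x_1\cdots x_j$ with all $x_i\in X$, and $\Pi$ has the same nonzero eigenvalues as $G(x_1)\cdots G(x_j)$. Every word of $X$ labels a path of this kind, so~\eqref{eq:G} gives case~(a).
\end{proof}

Both applications of the lemma use a penalty $Q(x)=\alpha_Q\mu_Q(x)\beta_Q$ that is nonnegative on $X$. Since $Q$ grows at most exponentially, we can choose a rational $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
 \|\varepsilon\mu_Q(\la)\|<1,\qquad \|\varepsilon\mu_Q(\lb)\|<1,\qquad \varepsilon^{|x|}Q(x)<1\quad\text{for all }x\in X.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

The main case is
\begin{equation}\label{eq:maincase}
 \varnothing\ne K\subseteq[\max(m,16),\,n/2),\qquad n\ge n_0,
\end{equation}
where $n_0$ is a large absolute constant. The idea is to cut the range of multiplicities into a few intervals and to store the part of $K$ in each interval as a single matrix entry. A spectrum maximizing word will carry a copy of one stored part, and will point to its own multiplicity in that copy.

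\smallskip
\emph{Step 1: the intervals.} Put $t_1=4$. As long as $4t_r<n/2$, define
\[
 L_r=\log\frac{n}{4t_r}>1,\qquad \ell_r=\lfloor L_r\rfloor,\qquad
 t_{r+1}=t_r+\left\lfloor\frac{t_r\ell_r}{4}\right\rfloor,\qquad I_r=[4t_r,\,4t_{r+1}).
\]
These disjoint intervals cover $[16,n/2)$. The length of $I_r$ is at most $t_r\ell_r$, so every $k\in I_r$ has a unique representation
\begin{equation}\label{eq:k}
 k=4t_r+i\ell_r+j,\qquad 0\le i<t_r,\quad 0\le j<\ell_r.
\end{equation}

We keep only the intervals that meet $K$. All of them, except perhaps the first, have $L_r<L$. Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, consecutive terms of the sequence $L_r$ satisfy
\[
 L_{r+1}\le L_r-\log(1+\ell_r/8).
\]
The decrement is always at least $\log(9/8)$, and it is at least a constant multiple of $\log(2+L)$ when $L_r\ge\sqrt L$. Hence the number of intervals kept is
\[
 O\left(\frac{L}{\log(2+L)}+\sqrt L\right)=O\left(\frac{L}{\log(2+L)}\right).
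\]
We can therefore give them distinct addresses $(p_r,q_r)$ with
\[
 0\le p_r,q_r<P,\qquad P=O\left(\sqrt{\frac{L}{\log(2+L)}}\right).
\]

\smallskip
\emph{Step 2: the table.} For each interval kept and each $0\le i<t_r$, put
\[
 c_{r,i}=1+\sum\bigl\{2^j:\ 0\le j<\ell_r,\ \ 4t_r+i\ell_r+j\in K\cap I_r\bigr\}.
\]
Thus $1\le c_{r,i}\le2^{\ell_r}$. Form the word
\[
 W_r=[\ell_r]\,[c_{r,0}]\,[c_{r,1}]\cdots[c_{r,t_r-1}].
\]
These words are distinct, because they have different numbers of fields. Let $\theta(p_r,q_r)=\nu(W_r)$, and let $\theta$ vanish at all other points.

\smallskip
\emph{Step 3: the format and the penalty.} Let $X$ consist of all words
\begin{equation}\label{eq:format}
 x=[p]\,[q]\,[j]\,[y]\,[z]\,[z']\,[g]\,[\ell]\ \ U\,[0]\,[c]\,U'\ \ \lb^{v}\la.
\end{equation}
Here the first eight fields are arbitrary, $c\ge1$, $v\ge1$, and $U,U'$ are possibly empty products of fields with positive values. The field $[0]$ serves as a pointer to $[c]$.

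The decomposition~\eqref{eq:format} is unique, and $X$ is recognized by a fixed finite automaton. Each $x\in X$ contains $\lb\lb\la$ exactly once, as a suffix. Hence no word of $X$ is a proper prefix of another. Read cyclically, $x$ has exactly one run of $\lb$ longer than one letter, so it is primitive.

For $x\in X$ define
\[
 \rec(x)=[\ell]\,U\,[c]\,U',\qquad i=|U|_{\lb},\qquad t=|U[c]U'|_{\lb},
\]
and
\begin{align*}
 Q(x)={}&\bigl(\nu(\rec(x))-\theta(p,q)\bigr)^2+\bigl(|x|_{\lb}-4t-i\ell-j\bigr)^2\\
 &+\bigl(c-1-2^j(2y+1)-z\bigr)^2+\bigl(z+z'+1-2^j\bigr)^2.
\end{align*}
By (S1) and (S2), each quantity appearing here, apart from $\theta(p,q)$, has size bounded by an absolute constant. Expand the first square and apply (S3) separately to $\theta$ and to $\theta^2$. This shows that $Q$ has size $O(P)$.

\smallskip
\emph{Step 4: the zeros of the penalty.} We claim that $x\mapsto|x|_{\lb}$ is a bijection from
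\[
 Z=\{x\in X:\ |x|=n,\ Q(x)=0\}
\]
onto $K$.

Let $x\in Z$. Since $\nu(\rec(x))>0$, the first square shows that $(p,q)=(p_r,q_r)$ and $\rec(x)=W_r$ for some $r$. So $\ell=\ell_r$, $t=t_r$ and $c=c_{r,i}$. The fourth square gives $z<2^j$, and then the third says that the $j$th binary digit of $c_{r,i}-1$ is $1$. Therefore $j<\ell_r$ and $4t_r+i\ell_r+j\in K\cap I_r$. By the second square, this number is $|x|_{\lb}$.

Conversely, let $k\in K$. By the preceding paragraph and~\eqref{eq:k}, the value $k$ determines $r$, $i$ and $j$, and hence $p$, $q$, $\ell$, $U$, $c$ and $U'$. The $j$th digit of $c-1$ is $1$, so there are unique $y,z,z'\ge0$ for which the last two squares vanish. The conditions $|x|_{\lb}=k$ and $|x|=n$ then determine $v$ and $g$. We must check that $v\ge1$ and $g\ge0$.

The word has $t+9$ fields, so
\[
 v=k-t-9\ge3t-9\ge3.
\]
The number of its letters $\la$ is $g+\Sigma$, where
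\[
 \Sigma=(t+10)+\sum_{i'<t}c_{r,i'}+(y+z+z')+(p+q+j+\ell).
\]
We have $t<n/8$ and $\sum_{i'}c_{r,i'}\le t2^{\ell}\le n/4$. Also,
\[
 y+z+z'=y+2^j-1\le c-1<2^\ell\le n/16,
\]
and the last bracket in $\Sigma$ is $O(\log n)$. So for $n\ge n_0$,
\[
 \Sigma\le\frac{7n}{16}+O(\log n)<\frac n2<n-k.
\]
Thus $g=n-k-\Sigma>0$, and the claim is proved.

\smallskip
\emph{Step 5: the matrices.} Choose $\varepsilon$ as in~\eqref{eq:eps} and put
\[
 f(x)=h_n(|x|)-\varepsilon^{|x|}Q(x).
\]
By~\eqref{eq:peak}, we have $-1<f\le1$ on $X$, with $f=1$ exactly on $Z$. The representation $\mu(\sigma)=\mu_n\oplus\varepsilon\mu_Q(\sigma)$ of $f$ has size $O(P)$ and satisfies $\rho(\mu(w))<1$ for all nonempty $w$. So case~(b) of Lemma~\ref{lem:compile} does not occur.

The lemma gives a pair of dimension $O(P)$ with joint spectral radius $1$. Its primitive spectrum maximizing words are the words of $Z$ and their cyclic permutations. This settles the case~\eqref{eq:maincase}.

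\smallskip
\emph{Step 6: arbitrary sets.} For a direct sum of pairs with joint spectral radius $1$, the set of spectrum maximizing words is the union of the corresponding sets for the summands.

For $n\ge n_0$, realize $K\cap[16,n/2)$ as above. To realize $K\cap(n/2,n-16]$, apply the construction to its reflection under $k\mapsto n-k$, and interchange the two matrices. Empty parts are omitted. At most $31$ elements of $K$ remain, and for each of them we add a summand from Lemma~\ref{lem:single}. For $n<n_0$ we use Lemma~\ref{lem:single} for every element of $K$.

If $K$ is symmetric, take the summands for multiplicities above $n/2$ to be those for multiplicities below $n/2$ with $A$ and $B$ interchanged. The summand for $n/2$, if present, is $\tau$-permutable. Hence so is the whole sum. The theorem is proved.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

We may assume that $\rho(\setA)=1$. Indeed, a pair with $\rho(\setA)>0$ can be rescaled. If $\rho(\setA)=0$, then all words are spectrum maximizing, as they are for $A=B=I$.

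Regard the pair as a point $\zeta\in\mathbb{C}^N$, where $N=2d^2$. For a word $w$, consider the polynomial
\begin{equation}\label{eq:Pw}
 P_w=\det(I-M_w\otimes M_w)
\end{equation}
in the $N$ matrix entries. It has integer coefficients and degree at most $|w|N$. At the point $\zeta$, the eigenvalues of $M_w$ lie in the closed unit disc and form a set invariant under complex conjugation. Hence
\begin{equation}\label{eq:zero}
 w\text{ is spectrum maximizing}\iff P_w(\zeta)=0.
\end{equation}

Let $\mathcal{W}_k$ be the set of words of length $n$ with $k$ letters $\lb$, and let $K=K_n(\setA)$. We construct irreducible varieties
\[
 \mathbb{C}^N=Y_0\supseteq Y_1\supseteq\cdots\supseteq Y_{n-1}\ni\zeta.
\]
Call $k$ \emph{critical} if $k\in K$ but no $P_w$ with $w\in\mathcal{W}_k$ vanishes identically on $Y_{k-1}$. In this case choose $w_k\in\mathcal{W}_k$ with $P_{w_k}(\zeta)=0$, and let $Y_k$ be an irreducible component of $Y_{k-1}\cap\{P_{w_k}=0\}$ containing $\zeta$. Otherwise put $Y_k=Y_{k-1}$.

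The dimension drops at every critical step, so there are at most $N$ critical numbers. For every noncritical $k$, equivalence~\eqref{eq:zero} gives
\begin{equation}\label{eq:predict}
 k\in K\iff P_w\equiv0\text{ on }Y_{k-1}\text{ for some }w\in\mathcal{W}_k.
\end{equation}

Now assume $L\ge2$ and put
\[
 \Delta=\lceil8L^2\rceil,\qquad R=\left\lfloor\frac{L-1}{\log\Delta}\right\rfloor,\qquad \kappa_r=m\Delta^r.
\]
Since $\kappa_R\le n/2$, the $R$ disjoint windows $(\kappa_r,\kappa_{r+1}]$, $0\le r<R$, lie in $[m,n/2]$.

We estimate the fraction of sets $K$ that occur in dimensions with $2d^2<R$. Adding zero rows and columns, we may take $d$ to be the largest such integer. Since $N<R$, some window $(\kappa,\Delta\kappa]$ contains no critical number. By~\eqref{eq:predict}, the intersection of $K$ with this window is determined by the variety $Y_\kappa$.

Let us count the possibilities for $Y_\kappa$ as the pair varies. The number $W$ of words of length $n$ with at most $\kappa$ letters $\lb$ satisfies
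\[
 n<W\le(en/\kappa)^\kappa\le2^{\kappa(L+2)}.
\]
The words $w_k$ chosen at critical numbers $k\le\kappa$ form a sequence of length at most $N$. Padding it with copies of $\la^n$, we see that there are at most $W^N$ such sequences.

Fix one sequence. We use B\'ezout's inequality~\cite{Hei}: if a polynomial $P$ does not vanish identically on an irreducible affine variety $Y$, then the degrees of the irreducible components of $Y\cap\{P=0\}$ sum to at most $\deg Y\cdot\deg P$. By induction, the sequence leads to at most $(nN)^N$ varieties $Y_\kappa$. As $N<R\le L\le n$, we have $nN\le W^2$. The total number of possibilities for $Y_\kappa$ is therefore at most
\[
 W^{3N}\le2^{3\kappa L(L+2)}\le2^{6\kappa L^2}.
\]

On the other hand, the window contains $(\Delta-1)\kappa\ge7\kappa L^2$ integers. For a uniformly chosen set $K\subseteq[m,n-m]$, symmetric or not, the intersection with the window is uniformly distributed over all its subsets. So it is one of the subsets just counted with probability at most $2^{-\kappa L^2}\le2^{-L^2}$.

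Summing over the $R\le L$ windows, we find that at most a fraction $L2^{-L^2}$ of the sets $K$ occur with $2d^2<R$. For all other sets,
\[
 d\ge\sqrt{R/2}=\left(\frac12+o(1)\right)\sqrt{\frac{L}{\log L}}\qquad\text{as }L\to\infty.
\]
The theorem is proved.

\subsection{Proof of Theorem~\ref{thm:freq}}\label{sec:proof-freq}

Let $\setA$ be a real pair, normalized as above so that $\rho(\setA)=1$. The polynomials with rational coefficients that vanish at $\zeta$ form an ideal. By Hilbert's basis theorem it is finitely generated, so an algorithm can list its elements. The polynomial~\eqref{eq:Pw} is computable from $w$. By~\eqref{eq:zero}, the spectrum maximizing words, and with them $F(\setA)$, are recursively enumerable.

For the converse we use Matiyasevich's theorem on single-fold exponential Diophantine representations~\cite{Mat}. For every recursively enumerable set $\mathcal{U}$ of triples of nonnegative integers there is a polynomial $D$ with integer coefficients such that the equation
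\begin{equation}\label{eq:D}
 D(u,p,q,y_1,\ldots,y_s,2^{y_1},\ldots,2^{y_s})=0
\end{equation}
has exactly one solution in nonnegative integers $y_1,\ldots,y_s$ if $(u,p,q)\in\mathcal{U}$, and has none otherwise.

Let $F_0,F_1,\ldots$ be an effective enumeration of the recursively enumerable subsets of $\mathbb{Q}\cap(0,1)$. Apply the theorem once, to the set
\[
 \mathcal{U}=\{(u,p,q):\ 0<p<q,\ \gcd(p,q)=1,\ p/q\in F_u\}.
\]
Let $X$ consist of the words
\[
 x=H\,[g]\,\lb^v\la,\qquad H=[p]\,[q]\,[y_1]\cdots[y_s],\qquad v\ge1.
\]
As before, these words are primitive and none is a proper prefix of another. The automaton that reads the fields in turn has only loops as its simple cycles, and each loop is labelled $\la$ or $\lb$. Loops of both kinds occur, and no state carries both.

Given $F=F_u$, put $t=2|H|+1$ and
\[
 Q(x)=D^2+\bigl(|x|_{\lb}-pt\bigr)^2+\bigl(|x|-qt\bigr)^2,
\]
where $D$ denotes the left-hand side of~\eqref{eq:D}. The index $u$ affects only coefficients. So by (S1) and (S2), the size of $Q$ is bounded independently of $F$.

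If $Q(x)=0$, then $x$ has frequency $p/q$, this fraction is in lowest terms, and it belongs to $F$. Conversely, a fraction $p/q\in F$ determines $H$ uniquely, and then determines
\[
 v=pt-|H|_{\lb}-1,\qquad g=(q-p)t-|H|_{\la}-2.
\]
Since $t\ge|H|+2$, we have $v\ge1$ and $g\ge0$. Thus $Q$ has exactly one zero in $X$ for each element of $F$, and no other zeros.

Apply Lemma~\ref{lem:compile} to $f(x)=1-\varepsilon^{|x|}Q(x)$, with $\varepsilon$ as in~\eqref{eq:eps} and the representation $\mu=1\oplus\varepsilon\mu_Q$. Here $\rho(\mu(w))=1$ for all $w$. Case~(b) gives exactly the powers of $\la$ and of $\lb$, and case~(a) gives the zeros of $Q$. This is the required pair.

If $F=1-F$, take the direct sum of the pair for $F\cap(0,\frac12)$ and the same pair with $A$ and $B$ interchanged. If $\frac12\in F$, add the pair of Lemma~\ref{lem:single} with $k=l=1$. In every case, adding zero rows and columns brings the dimension to a common value $d_0$. The theorem is proved.

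\section{Notes and comments}\label{sec:comments}

\begin{remark}
The upper and lower bounds match for the following reason. A word of length $n$ with $k\le n/2$ letters $\lb$ carries about $k\log(n/k)$ bits, and making it spectrum maximizing uses up one of the $2d^2$ parameters of the pair. So one parameter can describe the set $K$ roughly between $k$ and $k\log(n/k)$, and not much further. It takes about $\log n/\log\log n$ such steps to go from $1$ to $n/2$.
\end{remark}

\begin{remark}
Several of the tools have a long history. Expressing polynomial equations by rational series is classical; see~\cite{SS}. Weighted automata that restart after each block underlie the undecidability results for matrix products in~\cite{BT,BC}. Counting zero patterns of polynomials goes back to~\cite{Hei}; see also~\cite{RBG}.

A direct count of zero patterns gives nothing here, since it allows $2^{O(nd^2)}$ patterns and there are only $2^{n-1}$ sets $K$. The growing lower bound comes from applying the count on a window that contains no critical number.
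\end{remark}

\begin{remark}
The pairs constructed here are in general singular and reducible, and we have not optimized the constants $C$ and $d_0$. Theorem~\ref{thm:lower} has no such restrictions. It also applies to complex pairs, with the bound halved, since a complex pair can be viewed as a real pair of twice the dimension.

The large number of products is not due to reducibility. In a block triangular form of the pair~\eqref{eq:AB}, one of the at most eight irreducible diagonal blocks has at least $(n-1)/8$ of the products $B^kA^{n-k}$ as spectrum maximizing products, and has no others.

Our results do not settle how large a finite number of primitive spectrum maximizing products a pair of $2{\times}2$ matrices can have.
\end{remark}

\begin{remark}
The criterion in~\cite{Koz} assumes that a spectrum maximizing product of odd length exists. Given a Turing machine, let $F=\{\frac13,\frac23\}$ if it halts and $F=\varnothing$ otherwise. The construction of Section~\ref{sec:proof-freq} is effective, and the words it produces for these frequencies have odd length $3t$. Hence no algorithm decides whether a $\tau$-permutable pair of rational $d_0{\times}d_0$ matrices has a spectrum maximizing product of odd length containing both factors. This remains true when the joint spectral radius is known to be $1$.
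\end{remark}

\section{Conclusion}\label{S:conclusion}

The example in~\cite{Koz} showed that two spectrum maximizing products of the same length can have different factor multiplicities. We have shown that, once the dimension may grow, every nonempty set of multiplicities in $[1,n-1]$ occurs at length $n$, with one product for each element. For $\tau$-permutable pairs, symmetry of the set is the only restriction. The dimension needed for all such sets has exact order $\sqrt{\log n/\log\log n}$. If only the frequencies in $(0,1)$ are prescribed, one fixed dimension is enough, and the sets that occur are precisely the recursively enumerable ones.

\end{document}
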